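# A Short Proof of Convergence for the Extended Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zhao's convergence theorem for the extended projection method for a variational inequality VI($X,F$) in $R^n$. Let $G=I+\beta F$ with $\beta>0$. As in the original theorem, the problem is assumed solvable, a closed convex set $K$ lies between $G(X)$ and the range of $G$, the mapping $F$ is monotone on $G^{-1}(K)$, and the positive stepsize is less than twice the smallest eigenvalue of a symmetric positive definite scaling matrix. The proof consists of a classical two-point estimate, which we derive, one completion of a square, and the Bolzano–Weierstrass theorem. It uses neither the two-mapping reformulation of the problem, nor the continuity of $F$, nor the convergence of any other algorithm.

**Key Words.** Monotone variational inequalities, extended projection method, Douglas–Rachford splitting, Fejér monotonicity.

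## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed, and convex, and let $F$ map a set $D(F)\subseteq R^n$ containing $X$ into $R^n$. Problem VI($X,F$) asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge 0,\qquad\text{for all }x\in X. \tag{1}$$

We write $X^*$ for its solution set.

The ordinary projection method can fail on (1) when $F$ is merely monotone. Zhao (Ref. 1) introduced an extended projection method, which updates $G(x)=x+\beta F(x)$ by a scaled projection onto an auxiliary set $K$. The main result of that paper, Theorem 2.2, gives global convergence under the assumptions listed in the abstract. Its proof shows that the steps tend to zero and then passes to the limit in the subproblems. This produces a solution of a two-mapping variational inequality, which a separate equivalence theorem identifies as a solution of (1).

When $K=R^n$ and the scaling is scalar, the method is relaxed Douglas–Rachford splitting, whose convergence theory goes back to Lions and Mercier (Ref. 2) and Eckstein and Bertsekas (Ref. 3). Short treatments of Douglas–Rachford splitting are given by He and Yuan (Ref. 4), Bauschke and Moursi (Ref. 5), and Svaiter (Ref. 6). Santamaria (Ref. 7) gives a recent extension to unequal stepsizes. These results do not include the projection onto $K$.

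We know of no second published proof of Zhao's theorem in its full form, but the literature suggests two short routes to it. One combines Ref. 2 with the convergence theorem for the projection method under cocoercivity, due to Gabay (Ref. 8), Tseng (Ref. 9), and Marcotte and Wu (Ref. 10). The other extends He's contraction argument for the unprojected iteration (Ref. 11), which is the work closest to ours.

Our aim is a complete proof that needs fewer auxiliary facts than either route. Its ingredients are not new. The first inequality of Lemma 2.1 is the firm nonexpansiveness found by Lions and Mercier, written without resolvents; compare Ref. 5, Theorem 2.7(ii). The bound on $\|u-v\|$ in that lemma is Minty's (Ref. 12). Measuring progress by the residual is the idea of Ref. 11, and the last step is the usual Fejér argument. What we contribute is the arrangement: one lemma gives the descent, identifies the limit, and carries convergence back to the original variables.

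Section 2 contains the proof and compares it with the other arguments. Section 3 concludes the paper.

## 2. Convergence of the Extended Projection Method

We write $\|\cdot\|$ for the Euclidean norm, and $\|y\|_H^2=y^THy$ for a symmetric positive definite matrix $H$. The Euclidean projection $p=P_X(z)$ is the unique point satisfying

$$p\in X,\qquad (z-p)^T(p-w)\ge 0,\quad\text{for all }w\in X. \tag{2}$$

Fix $\beta>0$. For $x\in D(F)$, put

$$G(x)=x+\beta F(x),\qquad r(x)=x-P_X[x-\beta F(x)].$$

With $z=x-\beta F(x)$ and $p=x$, condition (2) becomes (1). Thus, $X^*$ is the set of zeros of the residual $r$.

**Lemma 2.1.** If $u,v\in D(F)$ and $(u-v)^T[F(u)-F(v)]\ge0$, then

$$[r(u)-r(v)]^T[G(u)-G(v)]\ge\|r(u)-r(v)\|^2, \tag{3}$$

$$\max\{\|r(u)-r(v)\|,\ \|u-v\|\}\le\|G(u)-G(v)\|. \tag{4}$$

**Proof.** Put $a=u-v$, $b=\beta[F(u)-F(v)]$, and $s=r(u)-r(v)$. Then $G(u)-G(v)=a+b$ and $a^Tb\ge0$. Apply (2) to each of the projections $u-r(u)$ and $v-r(v)$, taking the other as $w$:

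$$[r(u)-\beta F(u)]^T(a-s)\ \ge\ 0\ \ge\ [r(v)-\beta F(v)]^T(a-s).$$

Hence $(s-b)^T(a-s)\ge0$, that is, $s^T(a+b)\ge\|s\|^2+a^Tb$. Therefore,

$$s^T(a+b)\ge\|s\|^2,\qquad a^T(a+b)\ge\|a\|^2,$$

the second inequality being just $a^Tb\ge0$. The first is (3), and the two together give (4) by the Cauchy–Schwarz inequality. □

We next state Zhao's method. The stopping test is omitted, so the sequence is infinite.

**Algorithm 2.1.**

Step 0. Choose $\alpha>0$, a symmetric positive definite matrix $H$, a closed convex set $K$ with $G(X)\subseteq K\subseteq G(D(F))$, and a point $x^0\in D(F)$. Put $y^0=G(x^0)$.

Step 1. For $k=0,1,\ldots$, find $y^{k+1}\in K$ satisfying

$$[\alpha r(x^k)+H(y^{k+1}-y^k)]^T(y-y^{k+1})\ge0,\qquad\text{for all }y\in K, \tag{5}$$

and then find $x^{k+1}\in D(F)$ with $G(x^{k+1})=y^{k+1}$.

**Remark 2.1.** Step 1 can always be carried out. Condition (5) says that $y^{k+1}$ is the $H$-norm projection of $y^k-\alpha H^{-1}r(x^k)$ onto $K$, and every point of $K$ is a value of $G$. The set $G^{-1}(K)=\{x\in D(F):G(x)\in K\}$ contains $X$ and every $x^k$ with $k\ge1$.

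**Theorem 2.1** (Zhao, Ref. 1, Theorem 2.2). In the setting of Algorithm 2.1, assume that $F$ is monotone on $G^{-1}(K)$, that $X^*\neq\varnothing$, and that $\alpha<2\lambda$, where $\lambda$ is the smallest eigenvalue of $H$. Then $\{x^k\}$ converges to a point of $X^*$.

**Proof.** Let $x^*\in X^*$ and $k\ge1$. Write

$$e=y^k-G(x^*),\qquad d=y^{k+1}-y^k,\qquad r_k=r(x^k).$$

Taking $y=G(x^*)$ in (5) gives $-d^TH(e+d)\ge\alpha r_k^T(e+d)$. Since $r(x^*)=0$, inequality (3) gives $r_k^Te\ge\|r_k\|^2$. With $c=\alpha(2-\alpha/\lambda)>0$, it follows that

$$\begin{aligned}
\|y^k-G(x^*)\|_H^2-\|y^{k+1}-G(x^*)\|_H^2
&=d^THd-2d^TH(e+d)\\
&\ge\lambda\|d\|^2+2\alpha r_k^Td+2\alpha\|r_k\|^2\\
&=\lambda\|d+(\alpha/\lambda)r_k\|^2+c\|r_k\|^2.
\end{aligned}\tag{6}$$

So, for every $x^*\in X^*$, the distances $\|y^k-G(x^*)\|_H$, $k\ge1$, are nonincreasing. They therefore converge, and (6) forces $r_k\to0$.

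The sequence $\{y^k\}_{k\ge1}$ is bounded and lies in the closed set $K\subseteq G(D(F))$. Hence a subsequence tends to $G(\bar x)$ for some $\bar x\in G^{-1}(K)$. By (4),

$$\max\{\|r_k-r(\bar x)\|,\ \|x^k-\bar x\|\}\le\|y^k-G(\bar x)\|,\qquad k\ge1. \tag{7}$$

Along the subsequence, (7) yields $r(\bar x)=0$, so $\bar x\in X^*$. The distances $\|y^k-G(\bar x)\|_H$ are then nonincreasing and have a subsequence tending to zero, so they tend to zero. By (7), $x^k\to\bar x$. □

The remarks below are not needed for the proof.

**Remark 2.2.** The main saving over Ref. 1 comes from the choice of square in (6). The quadratic expression in the middle line also equals

$$2\alpha\|r_k+d/2\|^2+(\lambda-\alpha/2)\|d\|^2.$$

Zhao's calculation amounts to discarding the first of these two terms, which leaves only $y^{k+1}-y^k\to0$. One must then pass to the limit in (5), obtaining the two-mapping inequality

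$$r(\bar x)^T[G(x)-G(\bar x)]\ge0,\qquad\text{for all }x\in G^{-1}(K), \tag{8}$$

and prove that (8) implies (1). Keeping the residual removes both steps.

The equivalence theorem (Ref. 1, Theorem 2.1) also follows from Lemma 2.1. Let $F$ be monotone on a set $\bar X$ with $X\subseteq\bar X\subseteq D(F)$, and let $x^*\in X^*$. If $\bar x\in\bar X$ satisfies the inequality in (8) for all $x\in\bar X$, then (3) gives

$$\|r(\bar x)\|^2\le r(\bar x)^T[G(\bar x)-G(x^*)]\le0,$$

so $\bar x\in X^*$. The converse is immediate, because $r$ vanishes on $X^*$.

**Remark 2.3.** We compare the proof with the two routes mentioned in Section 1.

(a) The first route constructs $T=r\circ G^{-1}$ on $K$ and shows that it is cocoercive and that $G^{-1}$ is continuous. This is already the work of Lemma 2.1. It then needs the convergence theorem of Refs. 8–10 in the $H$-metric. That theorem contains a descent estimate and a Fejér argument of its own, and it must allow for a mapping that does not vanish at the solutions. Its conclusion is only (8), so the equivalence theorem is needed as well. In our proof, (6) and (7) replace both theorems.

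(b) The second route starts from the case $v\in X^*$ of (3), as in Ref. 11. To accommodate $K$ and $H$, its direct extension adds the nonexpansiveness of the $H$-projection and a bound on $H^{-1}$. To identify the limit, it uses the continuity of $F$ and of $P_X$, together with an argument that the limit lies in $D(F)$. Our proof avoids these additions. Inequality (5) is used as it stands, and the two-point form of (3), which takes no longer to prove than the one-point form, supplies all the continuity required.

The gain over (b) is modest, since the underlying mechanism is the same.

**Remark 2.4.** The proof in Ref. 1 uses the assertion that $G^{-1}(K)$ is closed. This is true when $F$ is continuous and $D(F)$ is closed, but it does not follow from the stated hypotheses. For example, take

$$F=\tan,\qquad D(F)=(-\pi/2,\pi/2),\qquad X=[-1,1],\qquad K=R.$$

The hypotheses on $F$, $X$, and $K$ hold, yet $G^{-1}(K)=(-\pi/2,\pi/2)$. Our proof takes the cluster point in $K$, so it covers such cases.

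**Remark 2.5.** The stepsize bound cannot be relaxed. For $F=0$ on $R^n$, $X=\{0\}$, and $K=R^n$, the method is $x^{k+1}=(I-\alpha H^{-1})x^k$. If $\alpha\ge2\lambda$ and $x^0$ is an eigenvector of $H$ for $\lambda$, this sequence does not converge.

## 3. Conclusions

Zhao's theorem follows from the projection inequality (2), one completed square, and compactness. The proof retains the general set $K$, the general matrix $H$, every starting point in $D(F)$, and the whole range $0<\alpha<2\lambda_{\min}(H)$. It needs neither continuity of $F$ nor closedness of $D(F)$. Once the decrease in distance is measured by the residual, the two-mapping problem that motivated the algorithm plays no part in its convergence analysis.
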